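\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Recognizing Co-occurrence of Repeated Words\\ Forces Attention to Be Nearly a Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detecting whether designated words occur together is a basic test case for the theory of transformers. When there are two such words and neither repeats, gradient flow is known to increase the attention between them. We ask what attention must look like when there are $k$ words and they may repeat. We prove that any one-head transformer with a linear MLP that solves this task on sentences of length $L$ has attention close to a permutation: all but $O(\log k)$ words spend a $1-\widetilde O(k^3/L)$ fraction of their attention on a single word, and no two choose the same one. We also show that, when attention scores differ by at most $B$, the number of heads needed is $\min\{2^k,\sqrt{1+Le^{-B}}\}$ up to factors polynomial in $k$. Neither result assumes a margin, bounded values or finite precision. The main tool is a boundary inequality for polynomials annihilated by a multilinear differential operator. Finally, we show that tying and rescaling the initial key and query matrices lets gradient flow learn the task in time $O(1/m)$ at width $m$, whereas small independent initialization needs time $\Omega(\sqrt m)$.
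\end{abstract}

\section{Introduction}
Attention maps are often read as a record of which words a transformer considers related. Theory can test this reading on simple tasks, either by following a training algorithm or by finding the structure that every successful model must have.

Yang, Kailkhura, Wang and Liang \cite{YKWL} took the first route for word co-occurrence. Their model is one softmax self-attention layer followed by a linear MLP, summed over all positions. It must decide whether two target words, say ``Bob'' and ``banana'', are both present. They proved that the MLP first learns to classify correctly while attention is almost uniform, and that the scores between the two targets then increase.

Their data model allows each target to appear at most once, and this is why uniform attention suffices. Under uniform attention the output is linear in the word counts. The counts of ``Bob banana'' are the average of those of ``Bob Bob'' and ``banana banana'', so no linear rule survives repetition. Attention must then do real work. This leads to our question:
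\begin{center}
\emph{If target words may repeat, what must attention look like in order to recognize their co-occurrence?}
\end{center}
The two-word result suggests that all $k$ targets should attend to one another. We show that this is impossible for large $k$ and long sentences. Our contributions are as follows.
\begin{itemize}
\item \textbf{Attention must be nearly a permutation.} In every one-head solution, all but $O(\log k)$ targets receive almost the entire attention of some word (Theorem~\ref{thm:perm}). Both a directed cycle and the identity occur in solutions, so the targets need not attend to other targets at all.
\item \textbf{A tight trade-off between heads and sharpness.} We determine the number of heads needed for every score range and sentence length, up to factors polynomial in $k$ (Theorem~\ref{thm:heads}). On long sentences, one sharp head does the work of exponentially many diffuse ones.
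\item \textbf{Consequences for gradient flow.} With repeated words, the fast first phase of \cite{YKWL} cannot solve the task. Starting attention near the identity permutation restores it (Theorem~\ref{thm:flow}).
\end{itemize}

\subsection{Related Work}
\textbf{Transformer representational power.}
With bounded scores, one token has little influence in a long sentence \cite{Hahn,Vel}. This limits the margin, but it does not rule out correct classification \cite{CC}. Other lower bounds concern finite precision \cite{SHT} or approximation error \cite{AYB,Yu}. The closest results allow arbitrary real weights and constrain only the predicted label. Following \cite{KSW}, degree arguments show that parity needs linearly many heads with a linear readout \cite{Hsu,HX}, and counting shows that most Boolean functions need exponentially many \cite{RST}. Our task is the surjectivity function, whose threshold degree is studied in \cite{SW}. That degree is at most $k$, so degree arguments cannot give more than order $k$ heads. For bounded scores and $L\ge4^k$, we obtain $2^k/\mathrm{poly}(k)$. We also obtain the form of the attention matrix, with no restriction on the scores.

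\medskip\noindent\textbf{Training transformers.}
Besides \cite{YKWL}, the closest training result is that of Han and Ghoshdastidar \cite{HG}. They prove that a head with a single query learns to detect one symbol, which may repeat. They treat the conjunction of two symbols experimentally, using several heads. Initializing the key--query product near a multiple of the identity was proposed on empirical grounds in \cite{TK}.

\medskip\noindent\textbf{Techniques.}
Annihilating powers of linear forms by a differential operator is the classical apolarity method. It shows that $x_1\cdots x_k$ is not a sum of fewer than $2^{k-1}$ such powers \cite{RS}; see \cite{LTR} for a related bound for shallow networks. Those results concern the product itself, whereas we know only its signs on a grid. Our division by the symbol of the operator follows the Malgrange--Ehrenpreis method and uses H\"ormander's weight \cite{Hor}. Among our constructions, the use of Chebyshev polynomials follows \cite{KS}, and counting copies of a word against a distinguished token follows \cite{WGY}.

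\section{Problem Setting}
\textbf{Notations.} We write $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Data Model}
Let $k\ge2$ and $d,L\ge k+1$. The words $0,\dots,d-1$ have orthonormal embeddings $\mu_0,\dots,\mu_{d-1}\in\R^d$. Word $0$ is the common token, words $1,\dots,k$ are the targets, and any others are irrelevant.

\begin{definition}[Co-occurrence with repetition]
A sentence $X=[x_1,\dots,x_L]$ is a sequence of embeddings in which the common token appears exactly once and each irrelevant word at most once. Let $n_j$ be the number of occurrences of word $j$. The label is $y=1$ if $n_1,\dots,n_k\ge1$, and $y=-1$ otherwise.
\end{definition}

We fix a \emph{balanced sentence} $X^\star$, which has no irrelevant words and whose target counts $n_j^\star$ differ by at most one. Each of these counts is at least $L/(2k)$.

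\subsection{Transformer Architecture and Training}
One head is the model of \cite{YKWL}:
\[
F(X)=\sum_{l=1}^L a^\top WW_VX\,\mathrm{Softmax}\big(X^\top W_K^\top W_Qx_l/\sqrt m\big),
\]
where $W_V,W_K,W_Q\in\R^{m\times d}$, $W\in\R^{m_1\times m}$, and $a\in\{\pm1\}^{m_1}$ is fixed. Define the values $G_j=a^\top WW_V\mu_j$, the scores $S_{ij}=\mu_j^\top W_K^\top W_Q\mu_i/\sqrt m$, and $A_{ij}=e^{S_{ij}}$. Then
\begin{equation}\label{eq:model}
F(X)=\sum_jG_jR_j(X),\qquad R_j(X)=\sum_in_ip_{ij}(X),\qquad p_{ij}(X)=\frac{A_{ij}n_j}{\sum_lA_{il}n_l}.
\end{equation}
Here $p_{ij}$ is the attention that a copy of word $i$ gives to all copies of word $j$, and $R_j$ is the total attention that word $j$ receives. Every pair $(S,G)$ is attainable when $m\ge d$. Since $\sum_jR_j=L$, shifting the values adds an arbitrary constant to $F$.

An $H$-head model is a sum of $H$ such functions with separate weights. It \emph{recognizes co-occurrence} if $F(X)>0$ holds exactly for the sentences with $y=1$. Its \emph{score range} is the largest value of $|S_{ij}-S_{il}|$ over all heads and all $i,j,l$.

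\medskip\noindent\textbf{Initialization.}
For training we take one head and $m_1\le m$. The entries of $W$ and $W_V$ are independent centered Gaussians with variances $1/m_1$ and $1/(Lm)$. Independently of these, we draw the keys and queries in one of two ways.
\begin{itemize}
\item \emph{Standard:} $W_K$ and $W_Q$ have independent $\mathcal N(0,1/(Lm))$ entries. All scales then agree with \cite{YKWL} up to logarithmic factors.
\item \emph{Tied:} $W_K=W_Q$ has independent $\mathcal N(0,\beta/\sqrt m)$ entries, where $\beta=\log(1+8L^2)$.
\end{itemize}

\noindent\textbf{Training.}
Let $\mathcal D$ be any distribution on sentences, empirical or not. We run gradient flow on $\cL=\E_{\mathcal D}\log(1+e^{-yF(X)})$ over all four matrices. The key and query matrices are separate parameters under both initializations.

\section{Main Results}
\textbf{Challenges.}
Correct classification constrains only the signs of $F$. The values can be huge, and different queries can cancel to high order, leaving a tiny remainder that decides the label. Indeed, $2^k$ heads solve the task with attention arbitrarily close to uniform. A lower bound must therefore count queries while tolerating arbitrary cancellation.

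\medskip\noindent\textbf{Our General Idea.}
We regard $F$ as a function of the counts of a few targets. If there are not too many queries, this function satisfies a linear differential equation, and we show that its boundary values then control its size. If no query concentrates on these targets, the function also varies slowly. It changes sign within one step of the boundary, so its boundary values are small. These two conclusions are incompatible.

\begin{theorem}[Attention is nearly a permutation]\label{thm:perm}
Suppose one head, with arbitrary weights and widths, recognizes co-occurrence. Then there is a permutation $\pi$ of $\{0,\dots,k\}$ such that
\[
p_{i,\pi(i)}(X^\star)\ge1-\frac{Ck^3\log^4k}{L}\qquad\text{for all but at most }C\log k\text{ indices }i.
\]
Conversely, let $\pi$ be the identity on $[k]$ or the cycle $1\to2\to\dots\to k\to1$. Then some head recognizes co-occurrence and has $p_{i,\pi(i)}(X^\star)\ge1-1/L$ for all $i\in[k]$.
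\end{theorem}

Theorem~\ref{thm:perm} applies to the output of any training algorithm that solves the task. For large $k$ and $L\gg k^3\log^4k$, it excludes all-to-all attention among the targets. It also excludes a shared attention sink, and even patterns in which every word divides its attention evenly between two words. Mutual attention between two words is both a clique and a cycle. Only the cycle extends to many words.

The next theorem measures how far additional heads can replace sharp attention.

\begin{theorem}[Heads versus sharpness]\label{thm:heads}
For $B>0$, let $H^\star$ be the least number of heads in a model with score range at most $B$ that recognizes co-occurrence. Then
\[
\frac{c}{k^3}\,\min\Big\{2^k,\sqrt{1+Le^{-B}}\Big\}\ \le\ H^\star\ \le\ Ck\log k\cdot\min\Big\{2^k,\sqrt{1+Le^{-B}}\Big\}.
\]
Moreover, $H^\star\le2^k$ for every $B>0$, and $H^\star=1$ when $B\ge\log(32kL)$.
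\end{theorem}

For fixed $B$, the cost grows like $\sqrt L$ until $L\approx4^k$ and then saturates. In particular, polynomially many heads require a score range of $\log L-O(\log k)$.

\begin{theorem}[Gradient flow]\label{thm:flow}
Let $\eps,\delta\in(0,1)$ and $\iota=\log(d/\delta)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Let $k\ge C$, $L\ge Ck^6$ and $m\ge C\iota$. From standard initialization, the model does not recognize co-occurrence at any time $t\le c\sqrt{m/(L\iota)}$.
\item[(ii)] Let $m\ge\mathrm{poly}(d,L,\iota,1/\eps)$. From tied initialization, $\Pr_{\mathcal D}(yF(X)\le0)\le\eps$ at some time $t\le CdL^{9/2}\sqrt\iota/(\eps^2m)$.
\end{enumerate}
\end{theorem}

Take $\mathcal D$ of full support and $\eps$ below its smallest mass. As $m\to\infty$, the tied model then recognizes co-occurrence at a time $O(1/m)$, the time scale of the first phase in \cite{YKWL}. The standard model needs time $\Omega(\sqrt m)$.

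\section{Proof Outline: From a Boundary Inequality to Sharp Attention}
\subsection{Few Diffuse Queries Cannot Detect a Missing Word}
By \eqref{eq:model}, each query word contributes a product of two affine functions of the counts, divided by a third. For an integer $M\ge1$, let $s=s(M)$ be the least positive integer with
\[
\binom{s}{\lfloor s/2\rfloor}>4M .
\]
Then $s\ge4$ and $2^{s-1}/s\le4M<2^s$, so $s=\Theta(\log 2M)$. All our lower bounds come from the following statement.

\begin{proposition}\label{prop:key}
There are absolute constants $\theta\in(0,1/4]$ and $C_0$ such that the following holds with $N=\lceil C_0s^3M^2\rceil$. Let
\begin{equation}\label{eq:f}
f(x)=\sum_{h=1}^M\frac{u_h(x)v_h(x)}{1+\ell_h(x)},\qquad x\in[0,N]^s,
\end{equation}
where $u_h,v_h$ are affine, $\ell_h$ is linear, and $|\ell_h|\le\theta$ on $[0,N]^s$. Then $f$ cannot be both positive on $\{1,\dots,N\}^s$ and nonpositive on the rest of $\{0,\dots,N\}^s$.
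\end{proposition}

The proof, in Appendix~\ref{app:key}, replaces $f$ by its Taylor polynomial $P$ of degree $r=2M+2$. A dimension count gives a nonzero multilinear polynomial $\chi$ with $\chi(\partial)P=0$. Multilinear means of degree at most one in each variable. We have no control over the coefficients of $\chi$, so we need an estimate that is uniform in them.

Put $\alpha=1/(s\log(er))$. Let $\|\cdot\|$ be the $L^2$ norm on $(0,\infty)^s$ under which the coordinates are independent with density $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$. For $U\subseteq[s]$, let $Z_UP$ be $P$ with the coordinates in $U$ set to zero.

\begin{lemma}[Boundary inequality]\label{lem:boundary}
If a real polynomial $P$ of degree at most $r$ satisfies $\chi(\partial)P=0$ for some nonzero multilinear $\chi$, then
\[
\|P\|\le4\sum_{\emptyset\ne U\subseteq[s]}(9s)^{|U|}\|Z_UP\|.
\]
\end{lemma}

We prove this in Appendix~\ref{app:boundary}. The sign pattern in Proposition~\ref{prop:key} would force the sum on the right to be at most $\frac29\|P\|$, a contradiction. The small parameter $\alpha$ makes restriction to a face cost only a constant factor, which is what yields the sharp exponent in $\sqrt L$.

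\subsection{Every Small Set of Targets Captures a Query}
We apply Proposition~\ref{prop:key} by varying the counts of $s$ targets, while one other target keeps the length fixed.

\begin{lemma}\label{lem:focus}
Suppose an $H$-head model recognizes co-occurrence. Let $M=H(k+1)$, and assume $s<k$ and $\eps_0:=4kN/(\theta L)<1$. For every $J\subset[k]$ of size $s$, some head and some word $i\in\{0,\dots,k\}$ satisfy $\sum_{j\in J}p_{ij}(X^\star)\ge1-\eps_0$.
\end{lemma}

One head has only $k+1$ such queries to serve all the sets $J$. Tur\'an's theorem shows that almost all of them must concentrate on single, distinct words (Appendix~\ref{app:perm}). Theorems~\ref{thm:heads} and~\ref{thm:flow} are proved in Appendices~\ref{app:heads} and~\ref{app:flow}.

\section{Discussion and Future Directions}
Allowing words to repeat turns co-occurrence from a task that uniform attention solves into one that forces a nearly one-to-one pattern of attention. Avoiding sharp attention on long sentences costs exponentially many heads.

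Our lower bounds concern correctness on every sentence, for the architecture of \cite{YKWL}. The linear MLP is essential, since a ReLU network could compute $\min_jn_j$ from the output of uniform attention. It would be useful to treat positional encodings and average-case error, and to decide whether the $O(\log k)$ exceptional words can be reduced to a constant number. In Theorem~\ref{thm:flow}(ii), attention stays near its initial value. We do not know whether gradient flow from standard initialization eventually finds a permutation, or which one it would choose.

\appendix
\section{Polynomial Estimates}\label{app:poly}
In Appendices~\ref{app:poly}--\ref{app:key}, the quantities $s,r,\alpha$ and the norm $\|\cdot\|$ are those of Section~4.1. Since $r\le4M<2^s$ and $s\ge4$, we have $s^{-2}\le\alpha\le1/s$.

\begin{lemma}\label{lem:poly}
Let $P$ have degree at most $r$ and homogeneous components $P_0,\dots,P_r$. For $j\in[s]$, $U\subseteq[s]$ and $1\le q\le r$,
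\begin{align*}
&\text{(a)}\quad\|\partial_jP\|\le r\alpha^{-1/2}\|P\|,&&\text{(b)}\quad\|Z_UP\|\le2\|P\|,\\
&\text{(c)}\quad\|x_j^qP\|\le(8r)^q\|P\|,&&\text{(d)}\quad\textstyle\sum_p\|P_p\|\le2(8e)^r\|P\|.
\end{align*}
\end{lemma}
\begin{proof}
For (a)--(c) we work in one variable and then integrate over the others. The Laguerre polynomials $\mathsf L_n$ with parameter $\alpha-1$ are orthogonal for our density. They satisfy \cite[\S5.1]{Sze}
\[
\|\mathsf L_n\|^2=\mathsf L_n(0)=h_n:=\binom{n+\alpha-1}{n},\qquad \mathsf L_n'=-\sum_{i<n}\mathsf L_i,\qquad\sum_{i<n}h_i=\frac n\alpha h_n .
\]
Let $\phi_n=\mathsf L_n/\sqrt{h_n}$. Then
\[
\sum_{n\le r}\|\phi_n'\|^2=\sum_{n\le r}\frac n\alpha\le\frac{r^2}\alpha,\qquad\sum_{n\le r}\phi_n(0)^2=\prod_{i=1}^r\Big(1+\frac\alpha i\Big)\le(er)^\alpha=e^{1/s}.
\]
Cauchy--Schwarz gives (a). It also shows that setting one coordinate to zero costs a factor at most $e^{1/(2s)}$, which gives (b). The recurrence
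\[
x\phi_n=-\sqrt{(n+1)(n+\alpha)}\,\phi_{n+1}+(2n+\alpha)\phi_n-\sqrt{n(n+\alpha-1)}\,\phi_{n-1}
\]
shows that multiplication by $x$ has norm at most $4(D+1)$ on polynomials of degree at most $D$. Iterating with $D\le2r-1$ gives (c).

For $t\in[1/2,1]$, a change of variables gives $\|P(t\,\cdot)\|\le t^{-\alpha s/2}\|P\|\le2\|P\|$. Interpolate $P(tx)=\sum_pt^pP_p(x)$ at the nodes $t_i=\frac12+\frac{i}{2r}$, $0\le i\le r$. The coefficients of the $i$th Lagrange polynomial have absolute sum at most $(4r)^r/(i!(r-i)!)$. These bounds sum to $(8r)^r/r!\le(8e)^r$, proving (d).
\end{proof}

\section{Proof of the Boundary Inequality}\label{app:boundary}
Fix $\lambda\in(0,\infty)^s$, over which we will integrate at the end. Put
\[
\nu_j=\lambda_j+\frac1r,\qquad\omega_j=\frac{\nu_j}{133s^{3/2}},\qquad z_j=\frac{1+\lambda_j}2+\mathrm i\xi_j\quad(\xi_j\in\R).
\]
For $U\subseteq[s]$, define
\[
\widehat P_U=\int Z_UP\prod_{j\notin U}e^{-z_jx_j}\,dx_j,\qquad I_U=\int(Z_UP)^2\prod_{j\notin U}e^{-(1+\lambda_j)x_j}\,dx_j,
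\]
with each integral over $(0,\infty)$. We give each frequency $\xi_j$ the measure $d\xi_j/(2\pi)$. The function $\widehat P_U$ depends only on the frequencies outside $U$, and by Plancherel its squared $L^2$ norm in those frequencies is $I_U$. Write $\chi_U=(\prod_{j\in U}\partial_j)\chi$. Integrating $\chi(\partial)P=0$ by parts gives
\begin{equation}\label{eq:laplace}
\chi(z)\widehat P_\emptyset=-\sum_{U\ne\emptyset}(-1)^{|U|}\chi_U(z)\widehat P_U .
\end{equation}

\subsection{Controlling the Symbol}
Define
\[
\Phi_U[\chi]=\sum_{V\subseteq U}|\chi_V(z)|^2\prod_{j\in V}\omega_j^2 .
\]
Let $j\notin U$. By multilinearity, $\Phi_U[\chi]$ is a nonnegative quadratic in $\xi_j$ with leading coefficient $\Phi_U[\partial_j\chi]$. Hence, for some real $\xi_j^0$ depending only on the other frequencies,
\begin{equation}\label{eq:quadratic}
\Phi_U[\chi]\ge(\xi_j-\xi_j^0)^2\,\Phi_U[\partial_j\chi],\qquad\Phi_{U\cup\{j\}}[\chi]=\Phi_U[\chi]+\omega_j^2\,\Phi_U[\partial_j\chi].
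\end{equation}
This has two consequences.

First, $\int\Phi_{U\cup\{j\}}[\chi]^{-1}\frac{d\xi_j}{2\pi}\le(2\omega_j\Phi_U[\partial_j\chi])^{-1}$. Since $\chi_U$ does not depend on the frequencies in $U$, induction on $|U|$ yields
\begin{equation}\label{eq:symbol}
\int\frac{|\chi_U|^2}{\Phi_U[\chi]}\prod_{j\in U}\frac{d\xi_j}{2\pi}\le\prod_{j\in U}\frac1{2\omega_j}\le\prod_{j\in U}\frac{(9s)^2}{\nu_j},
\end{equation}
where the integrand is read as zero if $\chi_U=0$.

Second, let $\Omega_j=\{\xi:\Phi_{[j]}[\chi]>(1+1/s)\Phi_{[j-1]}[\chi]\}$. By \eqref{eq:quadratic}, this set meets each line in direction $j$ inside an interval of length $2\sqrt s\,\omega_j$. Outside $\Omega=\bigcup_j\Omega_j$, we have $\Phi_U[\chi]\le\Phi_{[s]}[\chi]\le e|\chi|^2$ for every $U$.

\subsection{Splitting the Frequencies}
The function $\chi(z)$ is nonzero for almost every $\xi$. Outside $\Omega$, divide \eqref{eq:laplace} by it and apply \eqref{eq:symbol} and the triangle inequality. This gives
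\begin{equation}\label{eq:good}
\int_{\Omega^c}|\widehat P_\emptyset|^2\le e\bigg(\sum_{U\ne\emptyset}(9s)^{|U|}\Big(I_U\prod_{j\in U}\nu_j^{-1}\Big)^{1/2}\bigg)^2 .
\end{equation}
For a function $g$ on $(0,\infty)$, Cauchy--Schwarz bounds its Fourier transform by
\[
\sup|\widehat g|^2\le\frac\pi{2\nu_j}\int(1+\nu_j^2x^2)|g(x)|^2\,dx .
\]
Apply this in coordinate $j$, use the length bound for $\Omega_j$, and apply Plancherel in the other coordinates. We obtain
\begin{equation}\label{eq:bad}
\int_{\Omega_j}|\widehat P_\emptyset|^2\le\frac1{266s}\int(1+\nu_j^2x_j^2)P^2\prod_{l=1}^se^{-(1+\lambda_l)x_l}\,dx_l .
\end{equation}

\subsection{Integrating over Scales}
Let $d\varpi(t)=t^{-\alpha}dt/(\Gamma(\alpha)\Gamma(1-\alpha))$ on $(0,\infty)$. The Gamma and Beta integrals give
\[
\int e^{-tx}d\varpi=\frac{x^{\alpha-1}}{\Gamma(\alpha)},\qquad\int t^2x^2e^{-tx}d\varpi\le\frac{2x^{\alpha-1}}{\Gamma(\alpha)},\qquad\int\frac{d\varpi}{t+1/r}=r^\alpha\le e^{1/s}.
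\]
Integrate each $\lambda_j$ against $\varpi$. Then $I_\emptyset$ integrates to $\|P\|^2$, and $I_U\prod_{j\in U}\nu_j^{-1}$ integrates to at most $e\|Z_UP\|^2$. By $\nu_j^2\le2\lambda_j^2+2/r^2$ and Lemma~\ref{lem:poly}(c), the right side of \eqref{eq:bad} integrates to at most
\[
\frac{1+4+128}{266s}\|P\|^2=\frac{\|P\|^2}{2s}.
\]
Sum over $j$ and apply Minkowski's inequality to \eqref{eq:good}. The result is
\[
\|P\|^2\le\tfrac12\|P\|^2+e^2\Big(\sum_{U\ne\emptyset}(9s)^{|U|}\|Z_UP\|\Big)^2 .
\]
Since $\sqrt2\,e<4$, Lemma~\ref{lem:boundary} follows.\qed

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
Suppose $f$ has the stated signs. Put $\kappa=1/(1000s^2)$ and define $\eta>0$ by $\exp(\eta r\alpha^{-1/2})=1+\kappa$. Then $1/\eta\le Cs^3r$. Let $K$ be a large absolute constant, chosen below, and take $C_0$ so large that $N\ge Kr/\eta+1$.

Replace $f(x)$ by $f(x/\eta)$. The grid now has spacing $\eta$, and the hypotheses hold on a box containing $\mathcal B=[0,Kr+\eta]^s$. Let $f_p$ be the homogeneous term of degree $p$ in the Taylor series of $f$ at $0$. Set
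\[
P=\sum_{p\le r}f_p,\qquad\Xi=\sum_{p\le r}|f_p|.
\]

\subsection{An Annihilating Operator}
Homogeneous multilinear polynomials of degree $\lfloor s/2\rfloor$ form a space of dimension greater than $4M$. Consider a term $uv/(1+\ell)$ of \eqref{eq:f}. Let $D_u,D_v$ be the derivatives in the directions $\nabla u,\nabla v$. Require that
\[
\chi,\qquad D_u\chi,\qquad D_v\chi,\qquad D_uD_v\chi
\]
all vanish at the point $\nabla\ell$. These are four linear conditions per term, so some nonzero $\chi$ in the space satisfies them for all terms. By homogeneity, the four polynomials also vanish at $t\nabla\ell$ for every $t$.

Apply $(u(0)+D_u)(v(0)+D_v)$, acting on $z$, to the identity $\chi(\partial_x)e^{\langle z,x\rangle}=\chi(z)e^{\langle z,x\rangle}$. Setting $z=t\nabla\ell$ gives $\chi(\partial)[uv\,e^{t\ell}]=0$. Thus $\chi(\partial)[uv\,\ell^p]=0$ for all $p$, and so $\chi(\partial)f=0$ near $0$. Since $\chi$ is homogeneous, it annihilates every $f_p$. In particular $\chi(\partial)P=0$.

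\subsection{Truncation Error}
Fix $x\in\mathcal B$ and let $\Delta(t)=\prod_h(1+t\ell_h(x))$. The product $\Delta(t)f(tx)$ is a polynomial in $t$ of degree at most $M+1$. Its coefficients therefore involve only $f_0(x),\dots,f_{M+1}(x)$, and their absolute sum is at most $2^M\Xi(x)$. On the complex circle $|t|=1/(2\theta)$ we have $|\Delta|\ge2^{-M}$. Cauchy's estimate gives
\[
|f_p(x)|\le4^M(2\theta)^{p-M-1}\,\Xi(x).
\]
Summing over $p>r$ yields
\begin{equation}\label{eq:trunc}
|f-P|\le(8\theta)^{r/2}\,\Xi\qquad\text{on }\mathcal B .
\end{equation}
This bound is relative to the Taylor terms of the whole sum $f$, so it is unaffected by cancellation among the $M$ terms. It also shows that $P\ne0$, because otherwise $f$ would vanish on $\mathcal B$.

\subsection{Rounding to the Grid}
For a function $Q$, write $\overline Q(x)=Q(\bar x)$, where $\bar x_j=\eta\lceil x_j/\eta\rceil$. Let $\tau_U$ shift the coordinates in $U$ by $\eta$, and let $\nabla_V=\prod_{j\in V}(\tau_{\{j\}}-\mathrm{Id})$.

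Let $Q$ be a polynomial of degree at most $r$. Moving $x_j$ by at most $\eta$ changes $Q(x)$ by at most $\sum_{q\ge1}\eta^q|\partial_j^qQ(x)|/q!$. By Lemma~\ref{lem:poly}(a), this function has norm at most $\kappa\|Q\|$. The estimate holds in one variable with the others fixed, so it can be applied to each coordinate in turn. Since $(1\pm\kappa)^s\in[1/2,2]$,
\begin{equation}\label{eq:round}
\tfrac12\|Q\|\le\|\overline Q\|\le2\|Q\|,\qquad\|\tau_UQ\|\le2\|Q\|,\qquad\|\nabla_VQ\|\le\kappa^{|V|}\|Q\|.
\end{equation}
Also $\mathbf 1_{x_j>Kr}\le(x_j/(Kr))^r$. Applying Lemma~\ref{lem:poly}(c) to $Q$ and its derivatives in the same argument gives
\begin{equation}\label{eq:tail}
\|\mathbf 1_{x_j>Kr}\,\overline Q\|\le2(8/K)^r\|Q\|.
\end{equation}

\subsection{The Boundary Values Are Small}
Let $U\ne\emptyset$. On $(0,Kr]^s$, the sign assumption says $\overline{Z_Uf}\le0<\overline{Z_U\tau_Uf}$. Hence $|\overline{Z_Uf}|\le|\overline{Z_U(\tau_U-\mathrm{Id})f}|$ there. By \eqref{eq:trunc}, on the same set,
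\[
|\overline{Z_UP}|\le|\overline{Z_U(\tau_U-\mathrm{Id})P}|+(8\theta)^{r/2}\big(2\,\overline{Z_U\Xi}+\overline{Z_U\tau_U\Xi}\big).
\]
By \eqref{eq:round} and Lemma~\ref{lem:poly}(b,d), the last parenthesis has norm at most $32(8e)^r\|P\|$. Outside $(0,Kr]^s$, we bound $\overline{Z_UP}$ by \eqref{eq:tail}. Using \eqref{eq:round} again,
\[
\|Z_UP\|\le4\|Z_U(\tau_U-\mathrm{Id})P\|+\zeta\|P\|,\qquad\zeta=64(8e)^r(8\theta)^{r/2}+8s(8/K)^r .
\]
Since $s=O(\log r)$, we have $s(1+9s)^s\le C^r$. We can therefore fix absolute constants $\theta$ and $K$ for which $(1+9s)^s\zeta\le1/10$.

Put $b_U=\|Z_UP\|/\|P\|$, so that $b_\emptyset=1$. We have the identity
\[
Z_U(\tau_U-\mathrm{Id})=\sum_{\emptyset\ne V\subseteq U}Z_V\nabla_VZ_{U\setminus V}.
\]
Together with \eqref{eq:round} and Lemma~\ref{lem:poly}(b), it gives
\[
b_U\le8\sum_{\emptyset\ne V\subseteq U}\kappa^{|V|}b_{U\setminus V}+\zeta .
\]
Thus $\Sigma=\sum_{U\ne\emptyset}(9s)^{|U|}b_U$ satisfies
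\[
\Sigma\le8\big((1+9s\kappa)^s-1\big)(1+\Sigma)+(1+9s)^s\zeta\le\tfrac1{10}(1+\Sigma)+\tfrac1{10}.
\]
So $\Sigma\le2/9$. Lemma~\ref{lem:boundary} gives $\Sigma\ge1/4$, a contradiction.\qed

\section{Proof of Theorem~\ref{thm:perm}}\label{app:perm}
\subsection{Proof of Lemma~\ref{lem:focus}}
Let $b=\min_{j\in[k]}n_j^\star\ge L/(2k)$. Then $2N/(\theta b)\le\eps_0<1$, and in particular $N<b$. Choose $j_0\in[k]\setminus J$. For $x\in\{0,\dots,N\}^J$, change the counts of $X^\star$ to
\[
n_j=x_j\quad(j\in J),\qquad n_{j_0}=n^\star_{j_0}+\sum_{j\in J}(n_j^\star-x_j).
\]
This gives a sentence of length $L$, which is positive exactly when every $x_j\ge1$.

By \eqref{eq:model}, the output has the form \eqref{eq:f}, with one term for each head and each $i\in\{0,\dots,k\}$. The denominator of such a term is
\[
D(x)=D(0)+\sum_{j\in J}(A_{ij}-A_{ij_0})x_j=D(0)(1+\ell(x)).
\]
Write $A(J)=\sum_{j\in J}A_{ij}$. Since $D(0)\ge sbA_{ij_0}$, on $[0,N]^J$ we have
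\[
|\ell|\le\frac{NA(J)}{D(0)}+\frac Nb\le\frac{NA(J)}{D(0)}+\frac\theta2 .
\]
By Proposition~\ref{prop:key}, some term has $NA(J)>\theta D(0)/2$. In $X^\star$, that query gives unnormalized weight at least $bA(J)$ to $J$ and at most $D(0)$ to the remaining words. Its attention outside $J$ is therefore at most $2N/(\theta b)\le\eps_0$.\qed

\subsection{Extracting the Permutation}
Take $H=1$. Then $s=O(\log k)$ and $(s+1)\eps_0\le Ck^3\log^4k/L$. If $s\ge k$ or $(s+1)\eps_0\ge1$, there is nothing to prove.

Otherwise, choose a word $i(J)$ for each $s$-set $J$ by Lemma~\ref{lem:focus}, and let $I$ be the set of chosen words. Put $T_i=\{j:p_{ij}(X^\star)>\eps_0\}$. For $i=i(J)$,
\[
T_i\subseteq J,\qquad\sum_{j\in T_i}p_{ij}(X^\star)\ge1-(s+1)\eps_0>0 .
\]
Call a target $j$ \emph{watched} if $T_i=\{j\}$ for some $i\in I$, and let $w$ be the number of unwatched targets. Distinct watched targets use distinct words $i$. Hence at most $(k+1)-(k-w)=w+1$ words $i\in I$ have $|T_i|\ge2$.

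Form a graph on the unwatched targets as follows. For each such $T_i$ consisting only of unwatched targets, join two of its elements. The graph has at most $w+1$ edges, and every set $J$ of $s$ vertices contains an edge, namely the one from $T_{i(J)}$. Tur\'an's theorem says that a graph with $w\ge1$ vertices and $E$ edges has an independent set of size at least $w^2/(w+2E)$. Here this is at least $w/5$, so $w<5s$.

Choose one watcher for each watched target, and extend this matching to a permutation $\pi$ of $\{0,\dots,k\}$. It has the required property for all but $w+1\le5s$ indices.

\subsection{Two Constructions}\label{app:constructions}
\textbf{The identity.} Let $\lambda=1/(4k)$ and $\tau=1/(32kL)$. For a target $i$, set $A_{ii}=1$, $A_{i0}=\lambda$, and all other $A_{ij}=\tau$. For any other word $i$, set $A_{i0}=\tau$ and all other $A_{ij}=1$.

A present target contributes
\[
\frac{\lambda n_i}{n_i+\lambda+\tau(L-1-n_i)}\in\Big[\lambda\Big(1-\frac9{32k}\Big),\ \lambda\Big]
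\]
to $R_0$, whatever its multiplicity. The non-target words together contribute at most $2\tau\le\lambda/4$. So $F=R_0-\lambda(k-\frac12)$ recognizes co-occurrence. Its score range is $\log(32kL)$, and $1-p_{ii}(X^\star)\le9/(32kn_i^\star)\le1/L$ for each target $i$.

\medskip\noindent\textbf{The cycle.} Set $A_{i,\pi(i)}=2L^2$ for targets $i$, set $A_{i1}=2L^2$ for the other words, and let all remaining entries be $1$. On a positive sentence, $R_0\le1/(2L)$. On a negative sentence, let $j$ be the smallest missing target. Word $j-1$ is present and attends uniformly, so $R_0\ge1/L$. Thus $F=3/(4L)-R_0$ recognizes co-occurrence, and $1-p_{i,\pi(i)}(X^\star)\le1/(2L)$.\qed

\section{Proof of Theorem~\ref{thm:heads}}\label{app:heads}
\subsection{Lower Bound}
Suppose $H$ heads with score range at most $B$ recognize co-occurrence, and let $M=H(k+1)$. If $s\ge k$, the minimality of $s$ gives $4M\ge2^{k-1}/k$, which suffices.

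Now let $s<k$, and suppose that $sN+k+1\le\theta Le^{-B}$. For $x\in\{0,\dots,N\}^s$, take $n_j=x_j$ for $j\in[s]$, take $n_j=1$ for $j=0$ and $s<j<k$, and fill the sentence with word $k$. Then $n_k\ge1$, so the sentence is positive exactly when every $x_j\ge1$. The output has the form \eqref{eq:f}, and each term satisfies
\[
|\ell|\le\frac{sN\max_jA_{ij}}{L\min_jA_{ij}}\le\frac{sNe^B}L\le\theta .
\]
This contradicts Proposition~\ref{prop:key}. Hence $1+Le^{-B}\le C(sN+k)\le Ck^6H^2$.

\subsection{Upper Bounds}
The claim for $B\ge\log(32kL)$ was proved in Appendix~\ref{app:constructions}. For general $B>0$, put $\lambda=e^B-1$.

\medskip\noindent\textbf{Using $2^k$ heads.}
For each $T\subseteq[k]$, take a head with $A_{ij}=1+\lambda\mathbf 1_{j\in T}$ whose only nonzero value is $G_0=(-1)^{|T|}/L$. The total output is
\[
\sum_{T\subseteq[k]}\frac{(-1)^{|T|}}{L+\lambda\sum_{j\in T}n_j}=\int_0^\infty e^{-tL}\prod_{j=1}^k\big(1-e^{-t\lambda n_j}\big)\,dt .
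\]
This is positive if every target is present, and zero otherwise.

\medskip\noindent\textbf{Using $O(k\log k\,\sqrt{1+Le^{-B}})$ heads.}
Let $z(n)=e^Bn/(L+\lambda n)$ and $z_1=1/(1+Le^{-B})$. Then $z(0)=0$, and $z(n)\in[z_1,1]$ for $1\le n\le L$. Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q=\lceil\log(8k)/\sqrt{z_1}\rceil$, and put
\[
\psi(z)=\frac{\mathsf T_q(1+2z_1-2z)}{\mathsf T_q(1+2z_1)} .
\]
The denominator is at least $\frac12(1+2\sqrt{z_1})^q\ge4k$. So $\psi(0)=1$ and $|\psi|\le1/(4k)$ on $[z_1,1]$. Therefore
\[
y\Big(\frac12-\sum_{j=1}^k\psi(z(n_j))\Big)\ge\frac14\qquad\text{on every sentence.}
\]

It remains to approximate each summand with $q$ heads. Let $t_0=L/\lambda$. The function $\psi(z(n))$ is a polynomial of degree $q$ in $1/(t_0+n)$. For $t\ge t_0$, a head with $A_{il}=1+(L/t)\mathbf 1_{l=j}$ has score range at most $B$ and can output any affine function of $1/(t+n_j)$. Take $q$ such heads with distinct parameters $t_1,\dots,t_q$. By partial fractions, their span contains $\prod_{i\le p}(t_i+n_j)^{-1}$ for all $0\le p\le q$. As all $t_i\to t_0$, these functions converge to $(t_0+n_j)^{-p}$, uniformly for $0\le n_j\le L$. So $kq$ heads suffice.\qed

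\section{Proof of Theorem~\ref{thm:flow}}\label{app:flow}
Let $u=W^\top a$, a standard Gaussian vector in $\R^m$ at initialization. For $m\ge C\iota$, Gaussian and Bernstein tail bounds give the following at time $0$, with probability at least $1-\delta$:
\begin{itemize}
\item $m/2\le\|u\|_2^2\le2m$ and $\max_j|G_j|\le C\sqrt{\iota/L}$, so that $\cL(0)\le\cL_0:=C\sqrt{L\iota}$;
\item under standard initialization, all vectors $W_K\mu_j$ and $W_Q\mu_j$ have norm at most $1$;
\item under tied initialization, these vectors have norm at most $\sqrt{2\beta}\,m^{1/4}$, and every entry of $S-\beta I$ is at most $C\beta\sqrt{\iota/m}$ in absolute value.
\end{itemize}
Write $\vartheta$ for the vector of all trained parameters. Since $\dot\cL=-\|\dot\vartheta\|_2^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:energy}
\|\vartheta(t)-\vartheta(0)\|_2^2\le t\cL_0 .
\end{equation}

\subsection{Standard Initialization}
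By \eqref{eq:energy}, the score range at time $t$ is at most $2(1+\sqrt{t\cL_0})^2/\sqrt m$. This is at most $1$ when $m\ge64$ and $t\le\sqrt m/(8\cL_0)$. For $k\ge C$ and $L\ge Ck^6$, Theorem~\ref{thm:heads} with $B=1$ gives $H^\star>1$. This proves (i).

\subsection{Tied Initialization}
We first show that the vectors $R(X)$ are linearly separable when $S=\beta I$. Put
\[
\Lambda=8L^2,\qquad\rho_i=\frac{\Lambda n_i}{L+\Lambda n_i},\qquad\rho=\sum_i\rho_i .
\]
Then \eqref{eq:model} gives $R_j=n_j(\rho_j+\rho/\Lambda)$. The number $\rho_0$ does not depend on the sentence, and $\rho_i\in[1-L/\Lambda,1]$ for each present word $i$. If $D$ is the number of distinct words in $X$, it follows that
\[
|\Lambda R_0-\Lambda\rho_0-D|\le\frac18,\qquad\Big|\sum_{j=1}^k(R_j-n_j)\Big|\le\frac18 .
\]
Only targets repeat, so $D+\sum_{j=1}^kn_j=L+k'$, where $k'$ is the number of distinct targets present. Define
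\[
G_j^\star=\Lambda\mathbf 1_{j=0}+\mathbf 1_{j\in[k]}-\frac{\Lambda\rho_0+L+k-1/2}{L}.
\]
Then $\langle G^\star,R(X)\rangle$ is within $1/4$ of $k'-k+1/2$. So $y\langle G^\star,R(X)\rangle\ge1/4$ for every sentence, and $\|G^\star\|_\infty\le CL^2$.

Changing every score by at most $\Delta$ changes $R$ by at most $L(e^{2\Delta}-1)$ in $\ell_1$. Hence
\begin{equation}\label{eq:margin}
y\langle G^\star,R(X)\rangle\ge\tfrac18\quad\text{for all }X,\qquad\text{whenever }\max_{i,j}|(S-\beta I)_{ij}|\le c/L^3 .
\end{equation}

Let $T=C_1dL^4\cL_0/(\eps^2m)$ for a large absolute constant $C_1$. For polynomially large $m$, we have $\sqrt{T\cL_0}\le1/5$. By \eqref{eq:energy}, throughout $[0,T]$,
\[
\|u\|_2\ge\sqrt{m/2}-\sqrt{m_1}/5\ge\sqrt m/2,
\]
and each score moves by at most $C\sqrt\beta\,m^{-1/4}$. So \eqref{eq:margin} applies throughout $[0,T]$ for polynomially large $m$.

Let $g=1/(1+e^{yF})$. Then $-\nabla_G\cL=\E[g\,y\,R]$ and $\nabla_{W_V}\cL=u\sum_j(\partial_{G_j}\cL)\mu_j^\top$. By \eqref{eq:margin},
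\[
-\dot\cL\ge\|u\|_2^2\,\|\nabla_G\cL\|_2^2\ge\frac m4\cdot\frac{(\E g)^2}{64\|G^\star\|_2^2}\ge\frac{c\,m\,(\E g)^2}{dL^4}.
\]
Suppose $\Pr_{\mathcal D}(yF\le0)>\eps$ throughout $[0,T]$. Then $\E g>\eps/2$ throughout, so the loss falls by more than $cC_1\cL_0/4$. For large $C_1$ this exceeds $\cL(0)$, which is impossible. This proves (ii).\qed

\end{document}
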